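\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}^+}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A trace-norm detectability inequality for periodic stabilization by bounded feedback with admissible control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear time-periodic control systems in real Hilbert spaces whose control operator may be unbounded, but is $L^p$-admissible for some finite $p$. We prove that such a system is exponentially stabilizable by a bounded periodic state feedback if and only if a detectability inequality holds in the trace norm, uniformly over all finite families of adjoint solutions. The inequality also determines the supremum of the decay rates, and the feedback can be taken constant when the system is time-invariant. For bounded control operators one adjoint solution at a time suffices, and we recover a theorem of Y.~Xu. An example shows that, in general, no fixed number of solutions suffices.
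\end{abstract}

\section{Introduction}

\paragraph{Control system.}
Let $Y$ and $U$ be real Hilbert spaces, identified with their duals. Their norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Fix $T>0$. We study the $T$-periodic system
\begin{equation}\label{sys}
y'(t)=A(t)y(t)+B(t)u(t),
\end{equation}
in which $B(t)$ need not take its values in $Y$. By periodicity, we may let $t$ range over $\R$. Following \cite{Weiss,Schnaubelt}, we describe \eqref{sys} through its solutions: the state at time $t\ge s$, with $y(s)=z$, is
\[
y(t;s,z,u)=\Phi(t,s)z+\Lambda(t,s)u,
\]
where $\Lambda(t,s)u$ stands for $\int_s^t\Phi(t,\sigma)B(\sigma)u(\sigma)\dd\sigma$. Our hypotheses are the following.
\begin{enumerate}
\item[$(H_1)$] The family $\{\Phi(t,s)\}_{t\ge s}\subset\cL(Y)$ is strongly continuous in $(t,s)$, and for $s\le r\le t$,
\[
\Phi(s,s)=I,\qquad \Phi(t,r)\Phi(r,s)=\Phi(t,s),\qquad \Phi(t+T,s+T)=\Phi(t,s).
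\]
\item[$(H_2)$] ($L^p$-admissibility.) For some $p\in[2,\infty)$, we have $\Lambda(t,s)\in\cL(L^p(s,t;U),Y)$ for all $t\ge s$. For each $u\in L^p_{loc}(\R;U)$, the function $\Lambda(\cdot,s)u$ is continuous on $[s,\infty)$, and for $s\le r\le t$,
\[
\Lambda(t,s)u=\Phi(t,r)\Lambda(r,s)u+\Lambda(t,r)u,\qquad
\Lambda(t+T,s+T)[u(\cdot-T)]=\Lambda(t,s)u.
\]
\end{enumerate}
The system is \emph{time-invariant} if the two identities involving $T$ hold with every real number in place of $T$.

These hypotheses cover the setting of \cite{Xu}. There $A(t)=A+D(t)$, where $A$ generates a $C_0$-semigroup, and both $D\in L^1_{loc}(\R;\cL(Y))$ and $B\in L^\infty(\R;\cL(U,Y))$ are $T$-periodic. They still hold if $B(\cdot)$ is replaced by an unbounded operator that is $L^p$-admissible for the semigroup, as in the usual boundary control problems for heat, wave and transport equations. They also allow the domain of $A(t)$ to vary with $t$.

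Periodicity and the uniform boundedness principle give $M_0,\omega_0>0$ such that
\begin{equation}\label{bounds}
\|\Phi(t,s)\|\le M_0e^{\omega_0(t-s)},\qquad
\kappa(\ell)\triangleq\sup_{0\le t-s\le\ell}\|\Lambda(t,s)\|<\infty\quad(\ell>0).
\end{equation}
(For the second bound, take $s\in[0,T)$ and extend the control by zero to $(0,s)$.)

\paragraph{Concepts on the stabilization.}
An operator-valued function is called \emph{measurable} if it is strongly measurable when applied to each fixed vector.

\begin{itemize}
\item A \emph{Lipschitz feedback} on $[s,\infty)$ is a map $\cK:[s,\infty)\times Y\to U$ that is strongly measurable in $t$, globally Lipschitz in the state uniformly in $t$, and satisfies $\cK(t,0)=0$. By \eqref{bounds}, $\|\Lambda(t,s)u\|^p\le\kappa(\ell)^p\int_s^t\|u(\sigma)\|^p\dd\sigma$ when $t-s\le\ell$. Hence Picard iteration and Gronwall's inequality show that
\[
y(t)=\Phi(t,s)z+\Lambda(t,s)\cK(\cdot,y(\cdot)),\qquad t\ge s,
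\]
has a unique continuous solution $y_{\cK}(\cdot;s,z)$. It is Lipschitz in $z$, uniformly on bounded time intervals. When $\cK(t,z)=K(t)z$ is linear, we write it as $\Phi_K(\cdot,s)z$.

\item The system \eqref{sys} is \emph{periodically stabilizable with rate} $\omega>0$ if there are a bounded, measurable, $T$-periodic function $K:\R\to\cL(Y,U)$ and $M\ge1$ such that
\begin{equation}\label{decay}
\|\Phi_K(t,s)\|\le Me^{-\omega(t-s)}\qquad\text{for all }t\ge s.
\end{equation}
It is \emph{periodically stabilizable} if this holds for some $\omega>0$. Thus the feedback must be a bounded operator, as in \cite{Xu}, even though $B(t)$ may be unbounded.

\item For $n\in\Np\triangleq\{1,2,\dots\}$ and $\psi\in Y$, the \emph{adjoint solution} on $[0,nT]$ and its \emph{observation} are
\[
\varphi_n(t;\psi)\triangleq\Phi(nT,t)^*\psi,\qquad
B^*\varphi_n(\cdot;\psi)\triangleq\Lambda(nT,0)^*\psi\in L^{p/(p-1)}(0,nT;U).
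\]
For bounded $B(\cdot)$, the observation is the function $B(t)^*\varphi_n(t;\psi)$. In all cases,
\begin{equation}\label{dual}
\langle z,\varphi_n(0;\psi)\rangle=\langle y(nT;0,z,u),\psi\rangle-\int_0^{nT}\langle u(t),B^*\varphi_n(t;\psi)\rangle\dd t.
\end{equation}

\item Let $H$ be $Y$ or $U$. We identify a family $\Psi=(\psi_1,\dots,\psi_m)\in H^m$ with the operator $a\mapsto\sum_ja_j\psi_j$ from $\R^m$ to $H$. Its operator norm is $\|\Psi\|_\op$, and its \emph{trace norm} is the trace of the square root of its Gram matrix:
\[
\|\Psi\|_\tr\triangleq\operatorname{tr}\Big(\big[\langle\psi_i,\psi_j\rangle\big]_{i,j\le m}^{1/2}\Big).
\]
These two norms are dual to each other under $\langle Z,\Psi\rangle\triangleq\sum_j\langle z_j,\psi_j\rangle$, and for $m=1$ both equal the norm of $H$. Linear maps act on families componentwise. This defines $\varphi_n(t;\Psi)\in Y^m$ and $B^*\varphi_n(t;\Psi)\in U^m$.
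\end{itemize}

\paragraph{Main result.}
For bounded control operators, Xu \cite[Theorem 1.1]{Xu} proved that periodic stabilizability is equivalent to the existence of $\delta\in(0,1)$, $n\in\Np$ and $C>0$ such that the detectability inequality
\begin{equation}\label{scalar}
\|\varphi_n(0;\psi)\|\le\delta\|\psi\|+C\|B^*\varphi_n(\cdot;\psi)\|_{L^q(0,nT;U)}\qquad\text{for all }\psi\in Y
\end{equation}
holds with $q=2$. For admissible control operators this equivalence is false, whichever $q$ is chosen (see Example \ref{ex}). It becomes true again when one tests finite families of adjoint solutions in the trace norm.

\begin{theorem}\label{main}
Under $(H_1)$ and $(H_2)$, the following four statements are equivalent.
\begin{enumerate}
\item[$(E_1)$] The system \eqref{sys} is periodically stabilizable.
\item[$(E_2)$] There are $M\ge1$ and $\omega,C>0$ such that, for all $n,m\in\Np$ and $\Psi\in Y^m$,
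\begin{equation}\label{E2}
\|\varphi_n(0;\Psi)\|_\tr\le Me^{-\omega nT}\|\Psi\|_\tr+C\int_0^{nT}e^{-\omega t}\|B^*\varphi_n(t;\Psi)\|_\tr\dd t.
\end{equation}
\item[$(E_3)$] There are $\delta\in(0,1)$, $n\in\Np$ and $C>0$ such that
\begin{equation}\label{E3}
\|\varphi_n(0;\Psi)\|_\tr\le\delta\|\Psi\|_\tr+C\int_0^{nT}\|B^*\varphi_n(t;\Psi)\|_\tr\dd t
\quad\text{for all }m\in\Np,\ \Psi\in Y^m.
\end{equation}
\item[$(E_4)$] There are $R>0$ and a Lipschitz feedback $\cK$ on $[0,\infty)$, not necessarily linear or periodic, such that
$\sup_{\|z\|\le R}\|y_{\cK}(t;0,z)\|\to0$ as $t\to\infty$.
\end{enumerate}
When they hold, the supremum of the attainable rates is
\begin{equation}\label{rate}
\omega^*=\sup\Big\{\frac1{nT}\ln\frac1\delta\ \Big|\ n\in\Np,\ \delta\in(0,1),\ \text{\eqref{E3} holds for some }C>0\Big\}\in(0,\infty].
\end{equation}
If, in addition, the system is time-invariant, then each rate in $(0,\omega^*)$ is attained by a constant feedback $K\in\cL(Y,U)$.
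\end{theorem}

We comment on Theorem \ref{main} and on earlier work.
\begin{itemize}
\item Theorem \ref{one} below shows that the case $m=1$ of \eqref{E3} is enough if $B(\cdot)$ is bounded, or merely becomes bounded after being propagated for some time. Together, the two theorems contain the main theorem of \cite{Xu}. The time-invariant predecessor of that theorem is due to Tr\'elat, Wang and Xu \cite{TWX}.

\item Liu, Wang, Xu and Yu \cite{LWXY} characterized stabilizability with arbitrary rates by families of inequalities like \eqref{scalar}. They treated periodic systems with bounded $B(\cdot)$, and time-invariant systems with $L^2$-admissible $B$. In the second case the feedback is defined only on the domain of the closed-loop generator. The Gramian feedbacks for groups in \cite{MWY,Nguyen} are also unbounded in general.

\item For unbounded $B$, criteria for the existence of a \emph{bounded} feedback are known for particular classes. These include Pritchard--Salamon systems \cite{CLTZ}, time-invariant analytic systems \cite{MTWY}, and periodic parabolic systems under compactness assumptions \cite{BMRR1,BMRR2}. Compactness obstructions to stabilization go back to \cite{Gibson,Triggiani}, among others. Theorem \ref{main} assumes no analyticity, compactness or reversibility. To our knowledge it is new even for time-invariant systems with $p=2$.

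\item The equivalence of $(E_1)$ and $(E_4)$ says that nonlinear or aperiodic Lipschitz feedbacks stabilize no additional system. In particular, a time-invariant system that is stabilized by a bounded periodic feedback is also stabilized by a bounded constant one. For bounded $B$, this last fact is in \cite{WangXu}.

\item The proofs in \cite{TWX,Xu} end with the Riccati feedback $-B^*P$ of a linear-quadratic problem, which need not be bounded here. The main step of our proof, Lemma \ref{feedback}, is a different construction of the feedback.
\end{itemize}

Theorem \ref{main} is proved in Section 2. Section 3 discusses when single adjoint solutions suffice and when they do not.

\section{Proof of Theorem \ref{main}}

We use four lemmas. The letter $c$ denotes positive constants that may change from line to line. The first lemma adapts the Hahn--Banach argument of \cite{TWX,Xu}. It shows that \eqref{E3} provides controls that are both bounded in time and linear in the initial state.

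\begin{lemma}\label{duality}
Let $\delta,C>0$, $n\in\Np$ and $\tau=nT$. Then \eqref{E3} holds if and only if there is a linear map $z\mapsto u_z$ from $Y$ to $L^\infty(0,\tau;U)$ such that
\begin{equation}\label{open}
\|y(\tau;0,z,u_z)\|\le\delta\|z\|,\qquad\|u_z\|_{L^\infty(0,\tau;U)}\le C\|z\|\qquad\text{for all }z\in Y.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the map exists. Given $\Psi\in Y^m$, choose $Z\in Y^m$ with
\begin{equation}\label{norming}
\|Z\|_\op\le1,\qquad\langle Z,\varphi_n(0;\Psi)\rangle=\|\varphi_n(0;\Psi)\|_\tr.
\end{equation}
Put $u_Z=(u_{z_1},\dots,u_{z_m})$. Applying \eqref{open} to the countably many vectors $Za$, $a\in\mathbb{Q}^m$, we get
\begin{equation}\label{opbound}
\|y(\tau;0,Z,u_Z)\|_\op\le\delta,\qquad\|u_Z(t)\|_\op\le C\quad\text{for a.e. }t.
\end{equation}
Summing \eqref{dual} over the triples $(z_j,u_{z_j},\psi_j)$ now gives \eqref{E3}.

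Conversely, suppose that \eqref{E3} holds. Let $Y_0\subset Y$ be a finite-dimensional subspace with orthonormal basis $Z=(z_1,\dots,z_m)$. Since $\|Z\|_\op=1$, the linear functional
\[
\big(\Psi,B^*\varphi_n(\cdot;\Psi)\big)\longmapsto\langle Z,\varphi_n(0;\Psi)\rangle
\]
is dominated by the norm $\delta\|\Psi\|_\tr+C\int_0^\tau\|f(t)\|_\tr\dd t$ of the pairs $(\Psi,f)\in Y^m\times L^1(0,\tau;U^m)$. Extend it to the whole space by the Hahn--Banach theorem. The space $(U^m,\|\cdot\|_\tr)$ is reflexive, so the dual of the corresponding $L^1$-space is isometrically $L^\infty(0,\tau;(U^m,\|\cdot\|_\op))$; see \cite[Chapter IV]{DU}. Hence there are $G=(g_j)\in Y^m$ and $v=(v_j)\in L^\infty(0,\tau;U^m)$, with $\|G\|_\op\le\delta$ and $\|v(t)\|_\op\le C$ a.e., such that
\[
\langle Z,\varphi_n(0;\Psi)\rangle=\langle G,\Psi\rangle-\int_0^\tau\langle v(t),B^*\varphi_n(t;\Psi)\rangle\dd t\qquad\text{for all }\Psi\in Y^m.
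\]
Comparison with \eqref{dual} shows that $g_j=y(\tau;0,z_j,v_j)$. Therefore the linear map
\[
z\longmapsto u^{Y_0}_z\triangleq\sum_{j=1}^m\langle z,z_j\rangle v_j
\]
satisfies the first bound in \eqref{open} for $z\in Y_0$, and the second for all $z\in Y$.

For each $z$, the set $\{u\mid\|u\|_{L^\infty}\le C\|z\|\}$ is weakly compact in $L^p(0,\tau;U)$. Order the subspaces $Y_0$ by inclusion. By Tychonoff's theorem, there is a subnet along which $u_z^{Y_0}$ converges weakly in $L^p$ for every $z$. The limit $u_z$ is linear in $z$, and it satisfies \eqref{open} by weak lower semicontinuity.
\end{proof}

Next we superpose these controls over all initial times. Write $\cH\triangleq L^2(\R;Y)$. In the following lemma, $w\in\cH$ is a source term added to \eqref{sys}, $F(t)w$ is a control that compensates for it, and $X(t)w$ is the resulting state.

\begin{lemma}\label{response}
Suppose that a linear map satisfies \eqref{open} with $\delta\in(0,1)$. Then there are $c,\beta>0$, a strongly continuous $X:\R\to\cL(\cH,Y)$ and a measurable $F:\R\to\cL(\cH,U)$ such that, for all $w\in\cH$ and $a\le t$,
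\begin{gather}
\|X(t)w\|+\|F(t)w\|\le c\int_{-\infty}^te^{-\beta(t-\sigma)}\|w(\sigma)\|\dd\sigma,\label{causal}\\
X(t)w=y\big(t;a,X(a)w,F(\cdot)w\big)+\int_a^t\Phi(t,\sigma)w(\sigma)\dd\sigma,\label{super}\\
X(t+T)[w(\cdot-T)]=X(t)w,\qquad F(t+T)[w(\cdot-T)]=F(t)w.\label{equiv}
\end{gather}
For a time-invariant system, $X$ and $F$ can be chosen so that \eqref{equiv} holds with every real number in place of $T$.
\end{lemma}

\begin{proof}
We first represent $z\mapsto u_z$ by operators defined at every time. Extend $u_z$ by zero and fix a free ultrafilter on $\Np$. For $t\in[0,\tau)$, let $F_0(t)z$ be the weak limit, along this ultrafilter, of the bounded sequence $j\int_t^{t+1/j}u_z(\sigma)\dd\sigma$. Then $F_0(t)$ is linear and $\|F_0(t)\|\le C$. By Lebesgue's differentiation theorem, $F_0(\cdot)z=u_z$ a.e.\ for each $z$.

Let $Gz\triangleq y(\tau;0,z,u_z)$, so that $\|G\|\le\delta$. Extend $F_0$ to $\R$ by
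\[
F_0(t+k\tau)\triangleq F_0(t)G^k\quad(0\le t<\tau,\ k\in\Np),\qquad F_0(t)\triangleq0\quad(t<0).
\]
Then $y(k\tau;0,z,F_0(\cdot)z)=G^kz$. With $\beta=\tau^{-1}\ln(1/\delta)$, it follows from \eqref{bounds} that
\[
\|F_0(t)z\|+\|y(t;0,z,F_0(\cdot)z)\|\le ce^{-\beta t}\|z\|,\qquad t\ge0.
\]

For $\sigma\in\R$, let $\sigma^+$ be the least element of $T\mathbb{Z}\cap[\sigma,\infty)$. In the time-invariant case, take $\sigma^+=\sigma$ instead. Define
\[
F_1(t,\sigma)\triangleq F_0(t-\sigma^+)\Phi(\sigma^+,\sigma)\quad(t\in\R),\qquad
X_1(t,\sigma)z\triangleq y(t;\sigma,z,F_1(\cdot,\sigma)z)\quad(t\ge\sigma).
\]
Both kernels have norm at most $ce^{-\beta(t-\sigma)}$ for $t\ge\sigma$, and $F_1(t,\sigma)=0$ for $t<\sigma$. They are unchanged when $t$ and $\sigma$ are both shifted by $T$, or by any real number in the time-invariant case. By $(H_2)$, for $a\le t$,
\begin{equation}\label{kernel}
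X_1(t,\sigma)z=\Lambda(t,a)[F_1(\cdot,\sigma)z]+
\begin{cases}\Phi(t,a)X_1(a,\sigma)z,&\sigma<a,\\ \Phi(t,\sigma)z,&a\le\sigma\le t.\end{cases}
\end{equation}

Let $w\in\cH$. Approximating $\Phi(\sigma^+,\sigma)w(\sigma)$ by simple functions, we see that $F_1(t,\sigma)w(\sigma)$ is strongly measurable in $(t,\sigma)$, and also in $\sigma$ for each fixed $t$. Thus $\sigma\mapsto F_1(\cdot,\sigma)w(\sigma)$ is Bochner integrable on $(-\infty,t)$ with values in $L^p(a,t;U)$. The second case of \eqref{kernel}, in which $a$ is arbitrary, shows that $X_1(t,\cdot)w(\cdot)$ is strongly measurable too. We may therefore set
\[
X(t)w\triangleq\int_{-\infty}^tX_1(t,\sigma)w(\sigma)\dd\sigma,\qquad
F(t)w\triangleq\int_{-\infty}^tF_1(t,\sigma)w(\sigma)\dd\sigma.
\]
Then $F$ is measurable by Fubini's theorem, and \eqref{causal} and \eqref{equiv} follow from the properties of the kernels. Taking $z=w(\sigma)$ in \eqref{kernel} and integrating in $\sigma$ gives \eqref{super}. Finally, \eqref{super} implies that $X$ is strongly continuous.
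\end{proof}

We now turn these open-loop controls into a state feedback. The idea is to represent the present state approximately as $X(t)w$, for a fictitious past source $w$, and to apply the control $F(t)w$. It is enough to make the closed loop uniformly bounded, since decay will then follow by rescaling.

\begin{lemma}\label{feedback}
Suppose that a linear map satisfies \eqref{open} with $\delta\in(0,1)$. Then there is a bounded, measurable, $T$-periodic $K:\R\to\cL(Y,U)$ such that $\sup_{t\ge s}\|\Phi_K(t,s)\|<\infty$. For a time-invariant system, $K$ can be taken constant.
\end{lemma}

\begin{proof}
Let $X$ and $F$ be given by Lemma \ref{response}. By \eqref{causal} they are uniformly bounded, and $X(t)w$ and $F(t)w$ depend only on the restriction of $w$ to $(-\infty,t)$.

\medskip\noindent\emph{Step 1. Definition of $K$.}
Fix $\lambda>\omega_0$, and define $N(t)\in\cL(Y,\cH)$ by
\[
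(N(t)r)(\sigma)\triangleq\begin{cases}\lambda e^{-\lambda(\sigma-t)}\Phi(\sigma,t)r,&\sigma>t,\\0,&\sigma\le t.\end{cases}
\]
By \eqref{bounds} and dominated convergence, $N$ is uniformly bounded and strongly continuous. For $t\in\R$ and $x\in Y$, put
\[
J(t,x;w)\triangleq\|w\|_\cH^2+2\|N(t)(x-X(t)w)\|_\cH^2,\qquad V(t,x)\triangleq\min_{w\in\cH}J(t,x;w).
\]
With $Q(t)\triangleq N(t)X(t)$, the unique minimizer is $W(t)x$, where
\[
W(t)=2\big(I+2Q(t)^*Q(t)\big)^{-1}Q(t)^*N(t).
\]
The function $W(t)x$ vanishes on $(t,\infty)$, because the values of $w$ there affect only the term $\|w\|_\cH^2$. Comparison with $w=0$ gives
\begin{equation}\label{Vbound}
\|W(t)x\|_\cH^2\le V(t,x)\le c\|x\|^2.
\end{equation}
Our feedback is
\begin{equation}\label{K}
K(t)\triangleq F(t)W(t).
\end{equation}

It is uniformly bounded by \eqref{Vbound}. By \eqref{equiv}, $J(t+T,x;w(\cdot-T))=J(t,x;w)$. Hence $W(t+T)x=(W(t)x)(\cdot-T)$, and so $K(t+T)=K(t)$. In the time-invariant case this holds for every shift, so $K$ is constant.

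To check measurability, note that $Q(\cdot)^*w$ is weakly continuous for each $w$. It therefore has separable range, and is strongly measurable by Pettis' theorem. Products of bounded measurable operator-valued functions are measurable. Since $I\le I+2Q^*Q\le cI$, the inverse of $I+2Q^*Q$ is given by a uniformly convergent Neumann series. Thus $W$ and $K$ are measurable.

\medskip\noindent\emph{Step 2. A control along which $V$ decreases.}
Given $a\in\R$ and $x\in Y$, put
\[
w\triangleq W(a)x,\qquad r\triangleq x-X(a)w,\qquad\hat w\triangleq w+N(a)r,
\]
and, for $t\ge a$,
\[
v(t)\triangleq F(t)\hat w,\qquad\rho(t)\triangleq e^{-\lambda(t-a)}\Phi(t,a)r,\qquad\hat y(t)\triangleq y(t;a,x,v).
\]
Thus $\hat w=w$ on $(-\infty,a)$ and $\hat w=\lambda\rho$ on $(a,\infty)$. Moreover,
\begin{equation}\label{Vformula}
V(a,x)=\|w\|_\cH^2+2\lambda^2\int_a^\infty\|\rho(\sigma)\|^2\dd\sigma\ge\|\hat w\|_\cH^2.
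\end{equation}
We have $X(a)\hat w=x-r$ and $\int_a^t\Phi(t,\sigma)\hat w(\sigma)\dd\sigma=\Phi(t,a)r-\rho(t)$. So \eqref{super} yields
\begin{equation}\label{split}
\hat y(t)=X(t)\hat w+\rho(t),\qquad t\ge a.
\end{equation}
We test $J(t,\hat y(t);\cdot)$ with $\chi_{(-\infty,t)}\hat w$. By \eqref{split} and the identity $N(t)\rho(t)=\lambda\chi_{(t,\infty)}\rho$,
\[
V(t,\hat y(t))\le\|w\|_\cH^2+\lambda^2\int_a^t\|\rho(\sigma)\|^2\dd\sigma+2\lambda^2\int_t^\infty\|\rho(\sigma)\|^2\dd\sigma.
\]
In view of \eqref{Vformula}, this says that
\begin{equation}\label{dissip}
V(t,\hat y(t))+\lambda^2\int_a^t\|\rho(\sigma)\|^2\dd\sigma\le V(a,x).
\end{equation}
From \eqref{causal}, \eqref{Vformula} and \eqref{split} we also obtain
\begin{gather}
\|v(t)\|+\|\hat y(t)-\rho(t)\|\le cV(a,x)^{1/2},\label{size}\\
\|v(t)-F(t)W(a)x\|\le c\int_a^t\|\hat w(\sigma)\|\dd\sigma\le c(t-a)^{1/2}V(a,x)^{1/2}.\label{consist}
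\end{gather}

\medskip\noindent\emph{Step 3. Sampled trajectories.}
Fix $s\in\R$, $z\in Y$ and a partition $s=t_0<t_1<\cdots$ with $t_k\to\infty$. Starting from $\tilde y(s)=z$, apply on each interval $[t_k,t_{k+1})$ the control of Step 2 with $(a,x)=(t_k,\tilde y(t_k))$. This defines a control $\tilde u$ and the trajectory $\tilde y=y(\cdot;s,z,\tilde u)$. Let $\tilde\rho$ be the concatenation of the corresponding functions $\rho$. Summing \eqref{dissip} and using \eqref{Vbound}, we find
\begin{equation}\label{sum}
V(t_k,\tilde y(t_k))+\lambda^2\int_s^{t_k}\|\tilde\rho(\sigma)\|^2\dd\sigma\le c\|z\|^2\qquad\text{for all }k.
\end{equation}
By \eqref{size}, $\|\tilde u(t)\|+\|\tilde y(t)-\tilde\rho(t)\|\le c\|z\|$ for all $t\ge s$.

If $t\ge s+1$, then \eqref{sum} gives $a\in[t-1,t]$ with $\|\tilde\rho(a)\|\le c\|z\|$, and hence $\|\tilde y(a)\|\le c\|z\|$. If $t<s+1$, take $a=s$. In both cases $\tilde y(t)=\Phi(t,a)\tilde y(a)+\Lambda(t,a)\tilde u$, so \eqref{bounds} implies
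\begin{equation}\label{uniform}
\|\tilde y(t)\|\le M\|z\|\qquad\text{for all }t\ge s.
\end{equation}
Here $M$ is independent of $s$, $z$ and the partition.

\medskip\noindent\emph{Step 4. Passage to the closed loop.}
Fix $b>s$ and let $y(t)\triangleq\Phi_K(t,s)z$. Put $g(t)\triangleq W(t)y(t)$ for $t\in[s,b]$, and $g(t)\triangleq g(s)$ for $t<s$. Then $g$ is bounded and strongly measurable, and $K(t)y(t)=F(t)g(t)$ on $[s,b]$.

For $h,\theta\in(0,1)$, use in Step 3 the partition made of $s$ and the points of $h(\theta+\mathbb{Z})$ greater than $s$. Let $\pi(t)$ be the last partition point not exceeding $t$. By \eqref{consist} and \eqref{sum},
\[
\|\tilde u(t)-F(t)W(\pi(t))\tilde y(\pi(t))\|\le ch^{1/2}\|z\|.
\]
Since $F$ and $W$ are bounded, it follows that, for $t\in[s,b]$,
\[
\|\tilde u(t)-K(t)y(t)\|\le c\Big(\|\tilde y(\pi(t))-y(\pi(t))\|+\|g(\pi(t))-g(t)\|_\cH+h^{1/2}\|z\|\Big).
\]
Put
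\[
e(t)\triangleq\max_{s\le\sigma\le t}\|\tilde y(\sigma)-y(\sigma)\|^p,\qquad
\varepsilon(h,\theta)\triangleq\int_s^b\|g(\pi(t))-g(t)\|_\cH^p\dd t.
\]
As $\tilde y-y=\Lambda(\cdot,s)(\tilde u-Ky)$, there is a constant $c_b$, independent of $h$ and $\theta$, such that
\begin{equation}\label{gronwall}
e(t)\le c_b\Big(\int_s^te(\sigma)\dd\sigma+\varepsilon(h,\theta)+h^{p/2}\|z\|^p\Big),\qquad t\in[s,b].
\end{equation}
When $\theta$ is uniformly distributed in $(0,1)$, the last point of $h(\theta+\mathbb{Z})$ not exceeding $t$ is uniformly distributed in $(t-h,t]$. By Fubini's theorem and the continuity of translations in $L^p$,
\[
\int_0^1\varepsilon(h,\theta)\dd\theta=\int_0^1\!\int_s^b\|g(t-\theta h)-g(t)\|_\cH^p\dd t\dd\theta\longrightarrow0\qquad\text{as }h\to0.
\]
So we can choose $\theta=\theta(h)$ with $\varepsilon(h,\theta(h))\to0$. Then \eqref{gronwall} and Gronwall's inequality give $\tilde y(b)\to y(b)$. By \eqref{uniform}, $\|\Phi_K(b,s)z\|\le M\|z\|$, which proves the lemma.
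\end{proof}

\begin{remark}
Formally, \eqref{K} reads $K=FX^*\big(XX^*+(2N^*N)^{-1}\big)^{-1}$. It is thus a regularized form of the finite-dimensional parametrization of feedbacks as quotients of two matrices \cite{BPG}. The regularization is needed because $XX^*$ may fail to be invertible. The comparison in Step 2 is of the kind used in receding horizon control.
\end{remark}

The last lemma treats nonlinear feedbacks. It uses the classical idea of averaging the derivative of a Lipschitz map (cf.\ \cite{Lindenstrauss}), here with a measure adapted to $\Psi$.

\begin{lemma}\label{lipschitz}
Statement $(E_4)$ implies $(E_3)$.
\end{lemma}

\begin{proof}
Choose $\tau=nT$ so that $\|y_\cK(\tau;0,z)\|\le R/6$ whenever $\|z\|\le R$. There is $L>0$ such that $u(t;z)\triangleq\cK(t,y_\cK(t;0,z))$ is $L$-Lipschitz in $z$ for all $t\in[0,\tau]$.

The inequality \eqref{E3} is homogeneous in $\Psi$. It is unchanged if we multiply $\Psi$ on the right by an orthogonal matrix, or delete zero components. So we may assume that the $\psi_j$ are mutually orthogonal, with $\sigma_j\triangleq\|\psi_j\|>0$ and $\sum_j\sigma_j=\|\Psi\|_\tr=1$.

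Take $Z$ as in \eqref{norming}, and let $\Sigma\triangleq\operatorname{diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_m})$. Let $\xi$ be uniformly distributed in $[-1,1]^m$, and put
\[
\zeta\triangleq RZ\Sigma\xi,\qquad\eta\triangleq\Psi\Sigma^{-1}\xi.
\]
Then $\|\zeta\|\le R$ and $\|\eta\|\le1$. Apply \eqref{dual} to $(\zeta,u(\cdot;\zeta),\eta)$ and take expectations. Since $\xi$ is centered with covariance $I/3$, we get
\begin{equation}\label{average}
\frac R3\|\varphi_n(0;\Psi)\|_\tr\le\frac R6-\int_0^\tau\langle v(t),B^*\varphi_n(t;\Psi)\rangle\dd t,
\end{equation}
where $v(t)\in U^m$ has the components $v_j(t)\triangleq\sigma_j^{-1/2}\,\mathbb{E}[\xi_ju(t;\zeta)]$.

Fix $t$ and unit vectors $e\in U$ and $a\in\R^m$. The function $f(x)\triangleq\langle u(t;RZx),e\rangle$ is $RL$-Lipschitz on $\R^m$. Integration by parts in each variable $\xi_j$ gives
\[
\langle v(t)a,e\rangle=\sum_ja_j\sigma_j^{-1/2}\,\mathbb{E}[\xi_jf(\Sigma\xi)]
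=\mathbb{E}\Big[\sum_ja_j\frac{1-\xi_j^2}2(\partial_jf)(\Sigma\xi)\Big]\le\frac{RL}2.
\]
Hence $\|v(t)\|_\op\le RL/2$, and \eqref{average} yields \eqref{E3} with $\delta=1/2$ and $C=3L/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(E_1)\Rightarrow(E_2)$. Let $K$ satisfy \eqref{decay}. Given $n$ and $\Psi$, take $Z$ as in \eqref{norming}, and sum \eqref{dual} over $j$ with the controls $K(t)\Phi_K(t,0)z_j$. Since
\[
\|\Phi_K(nT,0)Z\|_\op\le Me^{-\omega nT},\qquad\|K(t)\Phi_K(t,0)Z\|_\op\le Me^{-\omega t}\sup_{\sigma}\|K(\sigma)\|,
\]
we obtain \eqref{E2} with the same $M$ and $\omega$.

$(E_2)\Rightarrow(E_3)$. Take $\delta=Me^{-\omega nT}$ with $n$ large. Then $(nT)^{-1}\ln(1/\delta)\to\omega$ as $n\to\infty$. Together with the preceding step, this also shows that no attainable rate exceeds the number $\omega^*$ in \eqref{rate}.

$(E_3)\Rightarrow(E_1)$. Let $z\mapsto u_z$ be given by Lemma \ref{duality}, and let $0<\omega<(nT)^{-1}\ln(1/\delta)$. Define
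\[
\Phi^\omega(t,s)\triangleq e^{\omega(t-s)}\Phi(t,s),\qquad\Lambda^\omega(t,s)u\triangleq\Lambda(t,s)[e^{\omega(t-\cdot)}u].
\]
This system satisfies $(H_1)$ and $(H_2)$, and it is time-invariant if \eqref{sys} is. Its solutions satisfy
\begin{equation}\label{rescale}
y^\omega(t;s,z,e^{\omega(\cdot-s)}u)=e^{\omega(t-s)}y(t;s,z,u).
\end{equation}
So the controls $e^{\omega t}u_z(t)$ satisfy \eqref{open} for the new system, with the constants $e^{\omega nT}\delta<1$ and $e^{\omega nT}C$. Let $K$ be the feedback that Lemma \ref{feedback} provides for it. By \eqref{rescale}, $\Phi_K^\omega(t,s)=e^{\omega(t-s)}\Phi_K(t,s)$, and so \eqref{decay} holds. This proves $(E_1)$, formula \eqref{rate} and the assertion on time-invariant systems.

Finally, $(E_1)\Rightarrow(E_4)$ follows by taking $\cK(t,z)=K(t)z$, and $(E_4)\Rightarrow(E_3)$ is Lemma \ref{lipschitz}.
\end{proof}

\section{Further discussions}

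\subsection{When one adjoint solution is enough}

We give two conditions, each of which reduces \eqref{E3} to \eqref{scalar}.
\begin{enumerate}
\item[$(H_3)$] There are $n_0\in\Np$ and $c>0$ such that $\|B^*\varphi_{n_0}(\cdot;\psi)\|_{L^\infty(0,T;U)}\le c\|\psi\|$ for all $\psi\in Y$.
\item[$(H_4)$] The system is time-invariant and $p=2$. Moreover, the semigroup $S(t)\triangleq\Phi(t,0)$, with generator $A$, satisfies $S(t_0)=\Theta_0+\Theta_1$ for some $t_0>0$, where $\|\Theta_0\|_{\cL(Y)}<1$ and $\Theta_1\in\cL(Y,D(A))$.
\end{enumerate}

Condition $(H_3)$ holds with $n_0=1$ when $B(\cdot)$ is bounded. It also covers parabolic boundary control, without compactness. Indeed, let $A$ generate an analytic semigroup, and let $A(t)=A+D(t)$ and $B(t)=(\mu-A)^\gamma B_0(t)$. Here $\mu$ is large, $0\le\gamma<1$, and $D$, $B_0$ are bounded, measurable and $T$-periodic. Then $\|\Phi(t,s)B(s)\|\le c(t-s)^{-\gamma}$ for $0<t-s\le2T$. So $(H_2)$ holds for large $p$, and $(H_3)$ holds with $n_0=2$.

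The splitting in $(H_4)$ expresses that the high frequencies are already stable. It holds, for instance, for the damped wave equation $w''+w'+Hw=0$ with $H$ self-adjoint and bounded below. There one takes $\Theta_1=S(t_0)\Pi$, where $t_0$ is large and $\Pi$ is induced by the spectral projection of $H$ for $(-\infty,1]$.

In \eqref{scalar}, the $L^q$-norm is understood to be $+\infty$ when the observation is not in $L^q$.

\begin{theorem}\label{one}
Assume $(H_1)$ and $(H_2)$. Assume also either $(H_3)$ and $q\in[1,\infty)$, or $(H_4)$ and $q=2$. Then $(E_1)$--$(E_4)$ hold if and only if \eqref{scalar} holds for some $\delta\in(0,1)$, $n\in\Np$ and $C>0$.
\end{theorem}

\begin{proof}
The case $m=1$ of \eqref{E3} and H\"older's inequality give \eqref{scalar}. Conversely, assume \eqref{scalar}, and write $P\triangleq\Phi(T,0)$. Taking adjoints in $(H_2)$, we have, for $i,j\in\Np$,
\begin{equation}\label{concat}
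B^*\varphi_{i+j}(t;\psi)=\begin{cases}B^*\varphi_i(t;P^{*j}\psi),&0<t<iT,\\ B^*\varphi_j(t-iT;\psi),&iT<t<(i+j)T.\end{cases}
\end{equation}
By induction on $k$, \eqref{scalar} and \eqref{concat} imply
\begin{equation}\label{iterate}
\|P^{*kn}\psi\|\le\delta^k\|\psi\|+\frac C{1-\delta}\|B^*\varphi_{kn}(\cdot;\psi)\|_{L^q(0,knT;U)}.
\end{equation}

Put $j=n_0-1$ in the first case and $j=0$ in the second. Choose $k$ with $\delta^k\|P^j\|\le1/4$, and let $\ell\triangleq kn+j$. Denote by $O\psi$ the restriction of $B^*\varphi_\ell(\cdot;\psi)$ to $(0,knT)$. In the second case, $O$ is bounded from $Y$ into $L^2$. In the first case it is bounded into $L^\infty$, by $(H_3)$: for $0\le i<kn$, \eqref{concat} gives
\[
(O\psi)(iT+t)=B^*\varphi_{n_0}(t;P^{*(\ell-i-n_0)}\psi),\qquad0<t<T.
\]
Apply \eqref{iterate} to $P^{*j}\psi$. In the first case, use also the inequality $\|f\|_{L^q}\le\varepsilon\|f\|_{L^\infty}+c_\varepsilon\|f\|_{L^2}$ with $\varepsilon$ small. In both cases we find $C_1>0$ such that $\|P^{*\ell}\psi\|\le\frac12\|\psi\|+C_1\|O\psi\|_{L^2}$. Regarding $O$ as an operator into $L^2$, we deduce
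\[
\|P^{*\ell}\psi\|^2\le\langle\Gamma\psi,\psi\rangle,\qquad\text{where }\Gamma\triangleq\tfrac12I+2C_1^2O^*O.
\]

For $z\in Y$, let $\psi_z\triangleq\Gamma^{-1}P^\ell z$ and $u_z\triangleq-2C_1^2O\psi_z$, extended by zero to $(0,\ell T)$. Then $y(\ell T;0,z,u_z)=P^\ell z+O^*u_z=\psi_z/2$. Also,
\[
\langle\Gamma\psi_z,\psi_z\rangle=\langle z,P^{*\ell}\psi_z\rangle\le\|z\|\langle\Gamma\psi_z,\psi_z\rangle^{1/2},
\]
so $\|\psi_z\|^2\le2\|z\|^2$. Therefore
\begin{equation}\label{HUM}
\|y(\ell T;0,z,u_z)\|\le2^{-1/2}\|z\|.
\end{equation}
Under $(H_3)$, the linear map $z\mapsto u_z$ is bounded into $L^\infty$, and Lemma \ref{duality} gives $(E_3)$.

Now assume $(H_4)$. Concatenating the controls in \eqref{HUM}, we obtain $\beta\in(0,1)$ and a linear map $x\mapsto\bar u_x$ such that, with $\bar y_x\triangleq y(\cdot;0,x,\bar u_x)$,
\[
\|e^{\beta\cdot}\bar u_x\|_{L^2(0,\infty;U)}+\sup_{t\ge0}e^{\beta t}\|\bar y_x(t)\|\le c\|x\|.
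\]
For $z\in D(A)$, let $x=(A+I)z$. Put $v_z(t)\triangleq\int_0^te^{-\sigma}\bar u_x(t-\sigma)\dd\sigma$ for $t\ge0$, and $v_z(t)\triangleq0$ for $t<0$. Since $\int_0^te^{-\sigma}S(t-\sigma)x\dd\sigma=S(t)z-e^{-t}z$, time invariance gives
\[
y(t;0,z,v_z)=e^{-t}z+\int_0^te^{-\sigma}\bar y_x(t-\sigma)\dd\sigma.
\]
Hence $\|v_z(t)\|+\|y(t;0,z,v_z)\|\le ce^{-\beta t}\|z\|_{D(A)}$ for all $t\ge0$.

For a general $z\in Y$, put $z_i\triangleq\Theta_1\Theta_0^{i-1}z\in D(A)$. For every $\nu\in\Np$,
\[
S(\nu t_0)z=\Theta_0^\nu z+\sum_{i=1}^\nu S((\nu-i)t_0)z_i.
\]
The control $\sum_{i=1}^\nu v_{z_i}(\cdot-it_0)$ is linear in $z$ and has $L^\infty$-norm at most $c\|z\|$. At time $\nu t_0$ it produces a state of norm at most
\[
\Big(\|\Theta_0\|^\nu+c\sum_{i=1}^\nu e^{-\beta(\nu-i)t_0}\|\Theta_0\|^{i-1}\Big)\|z\|,
\]
which is at most $\|z\|/2$ for large $\nu$. Apply Lemma \ref{duality} and Theorem \ref{main} with the period $t_0$ in place of $T$. They give a constant stabilizing feedback, so $(E_1)$ holds.
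\end{proof}

This recovers \cite[Theorem 1.1]{Xu}, including its iterated inequality. Indeed, given $\delta\in(0,1)$, choose $n_\delta$ with $Me^{-\omega n_\delta T}\le\delta$. Then \eqref{E2} with $m=1$ and the Cauchy--Schwarz inequality give
\[
\|\varphi_{kn_\delta}(0;\psi)\|\le\delta^k\|\psi\|+\frac C{\sqrt{2\omega}}\|B^*\varphi_{kn_\delta}(\cdot;\psi)\|_{L^2(0,kn_\delta T;U)}\qquad\text{for all }k\in\Np.
\]

\subsection{Example}

We finish with a class of conservative systems for which Theorem \ref{main} gives an explicit criterion. It shows that the uniformity in $m$ cannot be removed from $(E_3)$.

\begin{example}\label{ex}
Let $Y=\ell^2(\Np;\mathbb{C})$, regarded as a real Hilbert space, and let $U=\ell^2(\Np;\R)$. Denote their canonical unit vectors by $e_k$ and $f_k$, respectively. Given $b_k\in U$ with $1\le\|b_k\|\le2$, consider the oscillators
\begin{equation}\label{osc}
y_k'(t)=\mathrm{i}\,2^ky_k(t)+\langle u(t),b_k\rangle,\qquad k\in\Np.
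\end{equation}
This system is time-invariant. We take $T=2\pi$, so that $\Phi(T,0)=I$. By Bessel's inequality for the orthogonal functions $e^{\mathrm{i}2^kt}b_k$, condition $(H_2)$ holds with $p=2$. The observation is
\[
B^*\varphi_n(t;\psi)=\sum_k\operatorname{Re}\big(e^{\mathrm{i}2^kt}\psi^{(k)}\big)b_k,\qquad\psi=(\psi^{(k)})_k\in Y.
\]

\medskip\noindent\emph{The inequality holds for each fixed $m$.}
By orthogonality, $\|B^*\varphi_1(\cdot;\psi)\|_{L^2(0,T;U)}^2\ge\pi\|\psi\|^2$. Scalar $L^2$-functions with frequencies in $\{\pm2^k\}$ satisfy $\|f\|_{L^2(0,2\pi)}\le c\|f\|_{L^1(0,2\pi)}$ with an absolute constant; see \cite[Chapter V, \S8]{Zygmund}. Applying this to each coordinate in $U$ and using Minkowski's inequality, we find $c_0>0$ such that
\[
\|\varphi_1(0;\psi)\|=\|\psi\|\le c_0\int_0^T\|B^*\varphi_1(t;\psi)\|\dd t.
\]
So \eqref{scalar} holds for every $q\in[1,\infty]$, even with $\delta=0$. Any family of length $m$ satisfies $\|\Psi\|_\tr\le\sum_j\|\psi_j\|\le\sqrt m\,\|\Psi\|_\tr$. Therefore
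\begin{equation}\label{fixedm}
\|\varphi_1(0;\Psi)\|_\tr\le c_0\sqrt m\int_0^T\|B^*\varphi_1(t;\Psi)\|_\tr\dd t\qquad\text{for all }\Psi\in Y^m.
\end{equation}

\medskip\noindent\emph{The criterion.}
We claim that \eqref{osc} is periodically stabilizable if and only if there are $d_k\in U$ and $c>0$ such that
\begin{equation}\label{bessel}
\langle d_k,b_k\rangle=1\ \text{ for all }k,\qquad\Big\|\sum_ka_kd_k\Big\|^2\le c\sum_ka_k^2
\end{equation}
for all finitely supported real sequences $(a_k)$. In that case every rate is attained by a constant bounded feedback.

Assume \eqref{bessel}. For $z=(z^{(k)})_k\in Y$, put
\[
u_z(t)\triangleq-\frac1\pi\sum_k\operatorname{Re}\big(e^{\mathrm{i}2^kt}z^{(k)}\big)d_k.
\]
This control is linear in $z$, and $\|u_z(t)\|\le c\|z\|$. Moreover,
\[
y_k(T)=z^{(k)}+\int_0^{2\pi}e^{-\mathrm{i}2^kt}\langle u_z(t),b_k\rangle\dd t=z^{(k)}\big(1-\langle d_k,b_k\rangle\big)=0.
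\]
By Lemma \ref{duality}, \eqref{E3} holds with $n=1$ and every $\delta>0$. So Theorem \ref{main} applies, with $\omega^*=\infty$.

Conversely, let \eqref{osc} be periodically stabilizable. Theorem \ref{main} and Lemma \ref{duality} give a linear map satisfying \eqref{open} with $\delta<1$. Put $\tilde d_k\triangleq\int_0^\tau\cos(2^kt)u_{e_k}(t)\dd t$. By \eqref{opbound} with $Z=(e_1,\dots,e_m)$,
\[
\Big\|\sum_{k\le m}a_k\tilde d_k\Big\|\le C\tau\Big(\sum_{k\le m}a_k^2\Big)^{1/2}.
\]
The real part of the $k$-th coordinate of $y(\tau;0,e_k,u_{e_k})$ equals $1+\langle\tilde d_k,b_k\rangle$. Hence $\langle\tilde d_k,b_k\rangle\le\delta-1<0$, and $d_k\triangleq\tilde d_k/\langle\tilde d_k,b_k\rangle$ satisfies \eqref{bessel}. This proves the claim.

\medskip\noindent\emph{Two choices of the $b_k$.}
Let $j:\Np\to\Np$ be a map.
\begin{itemize}
\item Take $b_k=f_{j(k)}$, so that the $k$-th oscillator is driven by the $j(k)$-th scalar input. Then \eqref{bessel} holds if and only if $\sup_i\#j^{-1}(i)<\infty$. Indeed, \eqref{bessel} gives $\#j^{-1}(i)\le\sum_k\langle d_k,f_i\rangle^2\le c$, and for the converse one takes $d_k=b_k$. So, when these cardinalities are unbounded, \eqref{scalar} and \eqref{fixedm} hold but $(E_1)$ and $(E_4)$ fail.

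\item Take $b_k=f_k+f_{j(k)}$, where $j$ takes every value infinitely often. For $u\ne0$, the sequence $Bu=(\langle u,b_k\rangle)_k$ does not tend to zero, so $Bu\notin Y$. The free evolution is unitary and has no smoothing effect. Nevertheless, $d_k=f_k/\langle f_k,b_k\rangle$ satisfies \eqref{bessel}, so bounded constant feedbacks stabilize \eqref{osc} with every rate.
\end{itemize}
\end{example}

\end{document}
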